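# Layered Nyström: Approximate Kernelized Attention without Low Rank or Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized attention multiplies the values by an $n\times n$ Gaussian kernel matrix $C$, which takes quadratic time to form. The Skyformer theorem gives a Nyström approximation with $\|C-\tilde C\|\le\varepsilon\|C\|$, but its cost depends on a statistical dimension and a coherence parameter, and is still quadratic on simple inputs. We obtain the same guarantee with neither parameter. We divide $C$ into layers by entry size and give each layer its own Nyström approximation, whose factors are sparse. The result is stored in $\tilde O(n/\varepsilon^2)$ numbers and applied to a vector in time $\tilde O(n/\varepsilon^3)$. In any head dimension $p$, it is built in time $\tilde O(pn^{1.07}/\varepsilon^2)$ whenever $\|C\|\ge1$. The best published bound we know is $n^{1.173+o(1)}$ for a single approximate matrix–vector product. The construction remains subquadratic whenever $\|C\|\ge n^{-O(1)}$, and under the Strong Exponential Time Hypothesis this range cannot be extended.

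## 1 Introduction

Attention compares every query with every key, so its cost grows quadratically with the sequence length $n$. Chen, Zeng, Ji and Yang (2021) replace softmax by a Gaussian kernel and propose Skyformer, which embeds the score matrix $C$ in a positive semidefinite (PSD) matrix and applies the Nyström method. Their main theorem gives relative spectral error $\varepsilon$ from about $d_{stat}/\beta$ landmarks, where $d_{stat}$ is a statistical dimension and $\beta$ measures incoherence.

Neither parameter is controlled for learned queries and keys, and that paper leaves the complexity analysis open. Better landmark selection cannot settle the question. If the queries equal the keys and are far from one another, then $C$ is close to the identity, and every matrix of rank below $n$ has relative error close to one.

Sparsity offers a way around this obstacle. Consider the entries of $C$ of size about $w$. When $w$ is small, they form a matrix that needs few landmarks. When $w$ is large, many landmarks are needed, but each has few entries of that size. The two effects cancel, so the factors have nearly linear total size at every scale. It remains to find their nonzero entries, which we do by hashing.

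Our contributions are the following.

(1) We introduce a layered Nyström approximation. It meets Skyformer's error guarantee for all queries and keys, with nearly linear size.

(2) We construct it in time $\tilde O(pn^{1.07}/\varepsilon^2)$ when $\|C\|\ge1$, and faster as $\|C\|$ grows. The method extends to softmax attention.

(3) We show that subquadratic time is possible when $\|C\|$ is at least inverse polynomial, and is conditionally impossible beyond that range.

## 2 Related Work

Among low-rank methods, ridge leverage sampling removes the incoherence assumption (Musco and Musco, 2017). Randomly pivoted Cholesky is nearly optimal among column Nyström methods (Epperly, 2026), and WildCat applies it to attention (Schröder and Mackey, 2026). All of these face the rank obstacle above.

Scatterbrain adds a sparse matrix to a low-rank one (B. Chen et al., 2021). KDEformer bounds the spectral error of the softmax output, with a sample size that grows with a stable rank (Zandieh et al., 2023). HyperAttention assumes bounds on column norms and row sums (Han et al., 2024). The kernel sparsifiers of Bakshi et al. (2023) need a lower bound on every entry.

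The closest results without structural assumptions use the kernel density estimator of Charikar, Kapralov, Nouri and Siminelakis (2020). For a symmetric Gaussian kernel matrix, where $\|C\|\ge1$ automatically, Backurs et al. (2021) approximate a nonnegative matrix–vector product in time $n^{1.173+o(1)}$. Shah, Silwal and Xu (2025) improve the dependence on the error, reaching $\tilde O(pn^{1.173+o(1)}/\varepsilon^{2.173+o(1)})$. This cost is paid again for each vector. We pay a smaller cost once and obtain a matrix that is accurate on all vectors.

Several of our tools are borrowed.

- Sampling at a separate rate for each entry size, and recovering the entries by data-dependent hashing under density constraints, is due to Charikar et al. (2020). The exponent $0.172$ below essentially reproves their bound in the form we need.
- Recentring dense caps comes from Andoni and Razenshteyn (2015). Filters with unequal thresholds come from Andoni et al. (2017) and Christiani (2017).
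- Unequal thresholds were applied to density estimation in the manuscript *Faster kernel density estimation via hashing based time–space tradeoffs*. As we recall it, the query exponent there is about $0.19$ in linear space and about $0.05$ with space exponent above four.
- Sampling rows and columns by their norms is classical (Drineas, Kannan and Mahoney, 2006).

## 3 Preliminaries and notations

### 3.1 Revisiting kernelized attention

Let $Q,K\in\mathbb R^{n\times p}$ have rows $q_i,k_j$, and put $x_i=q_i/p^{1/4}$ and $y_j=k_j/p^{1/4}$. Kernelized attention maps a value matrix $V$ to $CV$, where
$$C_{ij}=\kappa(x_i,y_j),\qquad \kappa(x,y)=e^{-\|x-y\|^2/2}.$$
We write $r_i$ and $c_j$ for the row and column sums of $C$, and $\|\cdot\|$ for the spectral norm. Set
$$D_*=n/\|C\|\ge1.$$
The norm $\|C\|$ is at least the average row sum, so $D_*\le n$ whenever that average is at least one.

### 3.2 Nyström method

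Let $\bar C$ be the kernel matrix of all $2n$ points. Let $\ell_i$ be the diagonal entries of $\bar C(\bar C+\varepsilon\|C\|I)^{-1}$, and put $d_{stat}=\sum_i\ell_i$. Suppose $\beta\le d_{stat}/(2n\ell_i)$ for all $i$. The Skyformer theorem states that $O(\beta^{-1}d_{stat}\log(n/\delta))$ uniform landmarks give error $\varepsilon\|C\|$ with probability $1-\delta$. Each landmark requires a dense column of $\bar C$.

### 3.3 Approximation evaluation

We use the same error criterion. Time is counted in real arithmetic, with unit cost for elementary functions, rounding, and uniform or Gaussian samples. The notation $\tilde O$ hides powers of $\log(nD_*/(\varepsilon\delta))$.

## 4 Method

### 4.1 Layers

Suppose for now that we know a bound $\Lambda=n2^{-m}\ge\|C\|$, with $m\ge0$ an integer, and put $D=2^m$. Write
$$C=C^{(0)}+\dots+C^{(m)},\qquad w_k=2^{-k}.$$
For $k<m$, the layer $C^{(k)}$ keeps the entries in $[w_k,2w_k)$. The last layer keeps all entries below $2w_m$. Since $C$ is nonnegative, each layer has norm at most $\Lambda$.

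### 4.2 A layered Nyström method

Put $\lambda=\varepsilon\Lambda/(4(m+1))$, and let $\gamma$ be a sufficiently large multiple of $\log(n(m+1)/\delta)$. All samples below are drawn independently.

**Step 1: estimate the sums.** For each $k$, sample every row with probability $\min(1,\gamma w_k/\Lambda)$. Add up the sampled entries in column $j$ of $C^{(k)}$, divide by this probability, and sum over $k$. Call the result $Z_j$ and put $\hat c_j=2(Z_j+\Lambda)$. Obtain $\hat r_i$ symmetrically.

**Step 2: choose landmarks.** For a layer $B=C^{(k)}$ with $w=w_k$, sample column $j$ and row $i$ with probabilities
$$\pi_j=\min(1,\gamma w\hat c_j/\lambda^2),\qquad \pi_i'=\min(1,\gamma w\hat r_i/\lambda^2).$$
Let $S_1$ and $S_2$ have the sampled vectors $e_j/\sqrt{\pi_j}$ and $e_i/\sqrt{\pi'_i}$ as their respective columns.

**Step 3: combine.** With $W=S_2^TBS_1$, set
$$\tilde B=(BS_1)\,(W^TW+\lambda^2I)^{-1}\,W^T\,(S_2^TB).\tag{1}$$
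We replace the inverse by a fixed Chebyshev polynomial and keep the product in factored form. The matrix $\tilde C$ is the sum of these products over the layers.

### 4.3 Error analysis

A halving search removes the need to know $\Lambda$. This gives our main result, proved in Appendix B.

**Theorem 1.** *There is a randomized algorithm that, given any $Q,K\in\mathbb R^{n\times p}$ and $\varepsilon,\delta\in(0,\frac12)$, returns a matrix $\tilde C$ in factored form. With probability at least $1-\delta$, the following hold.*

1. *$\|C-\tilde C\|\le\varepsilon\|C\|$.*
2. *The factors contain $\tilde O(n/\varepsilon^2)$ numbers, and $\tilde C$ or $\tilde C^T$ can be applied to a vector in time $\tilde O(n/\varepsilon^3)$.*
3. *The construction takes time*
$$\tilde O\Big(p\,\varepsilon^{-2}\min\big\{(n+D_*)D_*^{0.07},\ nD_*^{0.172}\big\}\Big).$$

*For any fixed $t\ge3$ and $\eta>0$, the time can also be made $\tilde O(p\varepsilon^{-2}n^{2-2/(t+1)+\eta})$ on inputs with $D_*\le n^t$.*

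In particular, the time is $\tilde O(pn^{1.07}/\varepsilon^2)$ when $\|C\|\ge1$. The bound $\|CV-\tilde CV\|\le\varepsilon\|C\|\|V\|$ holds for all $V$ at once, including values that depend on $\tilde C$.

For a direct comparison with Skyformer, note that $\operatorname{Tr}\bar C=2n$ gives $d_{stat}\ge n/\|\bar C\|$. If $\|\bar C\|=O(\|C\|)$, as when $Q=K$, our time is therefore $\tilde O(np\,d_{stat}^{0.07}/\varepsilon^2)$. Skyformer's bound calls for at least $nd_{stat}/\beta$ kernel evaluations.

The theorem also covers the original attention matrix, as shown in Appendix D.

**Corollary 2.** *Let $\bar k$ be the mean key and $\Theta=p^{-1/2}\max_i\|q_i\|\max_j\|k_j-\bar k\|$. Theorem 1 holds for $\operatorname{softmax}(QK^T/\sqrt p)$ in place of $C$, with $2e^{\Theta}$ in place of $D_*$.*

### 4.4 Finding the sampled entries

Steps 1 and 2 need the entries of one layer in the sampled rows or columns. Reading those rows and columns in full could take quadratic time. The next lemma, proved in Appendix C, avoids this. Define
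$$a(s)=\tfrac16\quad(s\le\tfrac12),\qquad a(s)=\frac{s(1-s)}{2-s}\quad(s\ge\tfrac12).$$
The maximum of $a$ on $[0,1]$ is $3-2\sqrt2<0.172$, attained at $s=2-\sqrt2$.

**Lemma 3.** *Let $X,Y$ be lists of at most $n$ points in $\mathbb R^p$. Let $D\ge1$, $s\in[0,1]$ and $w=D^{-s}$, and put*
$$\mathcal E=\sum_{x\in X,\,y\in Y}\min\Big\{1,\frac{\kappa(x,y)+1/D}{w}\Big\}.$$
*With probability $1-\delta$, all pairs with $\kappa(x,y)\ge w$ can be listed within either of the following times, up to powers of $\log(nD/\delta)$:*

*(i) $O\big(pD^{0.07}(|X|+|Y|/w+\mathcal E)\big)$;*

*(ii) $O\big(pD^{a(s)+\eta}(|X|+|Y|+\mathcal E)\big)$, for any fixed $\eta>0$.*

Bound (i) spends $1/w$ times more on a landmark than on another point. We can afford this because the number of landmarks is proportional to $w$.

## 5 Lower bounds and limitations

**Small norms.** Shah et al. (2025) show that estimating the norm of an asymmetric kernel matrix is hard in general. The following variant keeps track of the size of the norm. It is a short consequence of Rubinstein (2018), derived in Appendix D.

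**Proposition 4.** *Assume the randomized Strong Exponential Time Hypothesis (SETH). For every $\xi>0$ there is a $t$ such that no algorithm can build and apply an approximation with $\varepsilon=\delta=\frac14$, and its transpose, in time $O(n^{2-\xi})$ on all inputs with $p=O(\log n)$ and $D_*\le n^t$.*

**The exponent.** There is evidence that hashing cannot do much better than $1.07$. Take $N=n^{1/4}$ random keys in $\{\pm1\}^p$, with $N$ a power of two and $p=\lceil\log^4n\rceil$. Each query picks a random key and flips each coordinate with probability $3/8$. Repeat every key $n^{3/4}$ times, and scale so that $\kappa=n^{\langle x,y\rangle/p-1}$.

With high probability, planted entries are $(1+o(1))n^{-3/4}$, the others are $(1+o(1))/n$, and $\|C\|=2+o(1)$. Take $\varepsilon=1/\log n$ and apply $\tilde C$ to the sign vectors that encode the bits of the key labels. This identifies the partner of almost every query.

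For this search problem, the tradeoff of Andoni et al. (2017) gives time $nN^{\rho_q}+N^{1+\rho_u}$ with $4\sqrt{\rho_q}+\sqrt{\rho_u}=\sqrt{15}$, and is tight in their list-of-points model. The best resulting exponent is $16/15>1.066$. This is not a lower bound for general algorithms.

**Limitations.** The constants in Lemma 3 are very large, and we make no claim about practical speed. Our cost is polynomial in $1/\varepsilon$, so ordinary Nyström approximation remains preferable at high accuracy when the spectrum decays quickly.

## 6 Conclusions and future work

Applying the Nyström method separately at each entry size removes the low-rank and incoherence requirements from the Skyformer guarantee. Open questions include closing the gap between $16/15$ and $1.07$, handling causal masks at the same cost, and finding a practical replacement for Lemma 3.

## A Useful facts

**Lemma 5** (Matrix Bernstein; Tropp, 2012). *Let $X_j$ be independent, centred, symmetric $d\times d$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le\sigma^2$. Then*
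$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2d\exp\Big(\frac{-t^2/2}{\sigma^2+Rt/3}\Big).$$

**Lemma 6.** *Let $a_j\in\mathbb R^d$, $\nu>0$ and $A=\sum_ja_ja_j^T+\nu I$. Let $\chi_j$ be independent Bernoulli variables with positive means $\pi_j\ge\min(1,\gamma_0\|a_j\|^2/\nu)$. With probability at least $1-2de^{-3\gamma_0/28}$,*
$$\tfrac12A\preceq\sum_j\frac{\chi_j}{\pi_j}a_ja_j^T+\nu I\preceq\tfrac32A.$$

*Proof.* Put $X_j=(\chi_j/\pi_j-1)A^{-1/2}a_ja_j^TA^{-1/2}$, which vanishes if $\pi_j=1$. Otherwise $\|A^{-1/2}a_j\|^2/\pi_j\le1/\gamma_0$. Hence $\|X_j\|\le1/\gamma_0$ and $\sum_j\mathbb EX_j^2\preceq I/\gamma_0$. Apply Lemma 5 with $t=\frac12$. ∎

## B Proof of Theorem 1

We first fix $\Lambda\ge\|C\|$. Lemma 6 is used $O(n(m+1))$ times below, always with $\gamma_0\ge\gamma/5$ and $d\le2n$. By the choice of $\gamma$, all these uses succeed with probability at least $1-\delta/2$.

**The sums.** Apply Lemma 6 to the scalars $(C^{(k)}_{ij})^{1/2}$ with $\nu=\Lambda$. It gives
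$$c_j+\Lambda\le\hat c_j\le3(c_j+\Lambda),\qquad r_i+\Lambda\le\hat r_i\le3(r_i+\Lambda).\tag{2}$$

**The error of one layer.** Put $F=BS_1$. Column $j$ of $B$ has squared norm at most $2wc_j$. Lemma 6 with $\nu=\lambda^2$ therefore gives
$$\tfrac12(BB^T+\lambda^2I)\preceq FF^T+\lambda^2I\preceq\tfrac32(BB^T+\lambda^2I).\tag{3}$$

We also have $\pi_j\ge\min(1,\gamma w/\Lambda)$ and $B_{ij}^2\le4w^2$. So Lemma 6 applies to the entries of row $i$ of $B$, with $\nu=w\Lambda$. It shows that row $i$ of $F$ has squared norm at most $\frac32(2wr_i+w\Lambda)\le3w\hat r_i$.

Thus row $i$ of $H=[F,\ B]$ has squared norm at most $5w\hat r_i$. Conditionally on $S_1$, Lemma 6 gives
$$\tfrac12(H^TH+\lambda^2I)\preceq H^TS_2S_2^TH+\lambda^2I\preceq\tfrac32(H^TH+\lambda^2I).\tag{4}$$

For a unit vector $v$, define
$$f(z)=\|Fz-Bv\|^2+\lambda^2\|z\|^2+\lambda^2.$$
Define $\hat f$ in the same way with $S_2^T(Fz-Bv)$ in the first term. Evaluating (4) at $(z,-v)$ gives $\frac12f\le\hat f\le\frac32f$. By (3),
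$$\min f=\lambda^2+\lambda^2v^TB^T(FF^T+\lambda^2I)^{-1}Bv\le3\lambda^2.$$
The minimizer $\hat z$ of $\hat f$ satisfies $F\hat z=\tilde Bv$ and $f(\hat z)\le3\min f\le9\lambda^2$. This holds for every $v$, so $\|B-\tilde B\|\le3\lambda$.

**The inverse.** By (3) and (4), $\|F\|^2\le2\Lambda^2$ and $\|W\|^2,\|S_2^TB\|^2\le5\Lambda^2$. So the spectrum of $W^TW+\lambda^2I$ lies in $[\lambda^2,6\Lambda^2]$.

Chebyshev iteration provides a polynomial $P$ of degree $O((\Lambda/\lambda)\log(\Lambda/\lambda))$ with $|1-zP(z)|\le(\lambda/2\Lambda)^3$ on this interval. Using $P$ in (1) changes $\tilde B$ by at most $5\sqrt2\,\Lambda^3\lambda^{-2}(\lambda/2\Lambda)^3\le\lambda$. Summing over the layers,
$$\|C-\tilde C\|\le4(m+1)\lambda=\varepsilon\Lambda.\tag{5}$$

**Size and time.** Consider a column sample $Y$ from Step 1 or 2, and let $X$ be the list of all queries. Row samples are symmetric. By (2), column $j$ is sampled with probability at most
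$$Gw(c_j+\Lambda)/\Lambda^2,\qquad\text{where }G=3\gamma\Lambda^2/\lambda^2=\tilde O(\varepsilon^{-2}).$$
We have $\sum_jc_j^2=\|C^T\mathbf 1\|^2\le n\Lambda^2$ and $n/D=\Lambda$. Hence
$$\mathbb E|Y|\le2GwD,\qquad \mathbb E\,\mathcal E\le\frac{G}{\Lambda^2}\sum_j(c_j+\Lambda)^2\le4Gn.\tag{6}$$
One column contributes at most $1$ to $|Y|$ and at most $n$ to $\mathcal E$. Since $wD\ge1$ and $G\ge\gamma$, Chernoff's inequality gives $|Y|=O(GwD)$ and $\mathcal E=O(Gn)$ for all samples, with probability $1-\delta/4$.

In the last layer $\mathcal E=n|Y|$, and we compute the sampled columns directly. In the other layers we use Lemma 3, with total failure probability $\delta/4$. Each stored entry contributes $1$ to $\mathcal E$. Together with the degree of $P$, this proves item 2. Lemma 3 and $|Y|\le n$ give item 3 with $D$ in place of $D_*$, and $D\le D_*$.

For the last assertion, a layer with $k<m$ and $w>\Lambda$ is zero and can be skipped. So we may assume $D^{1-s}\le n$. Suppose $D\le n^t$, and put $s_0=1-1/t\ge2/3$.

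- If $s\le s_0$, then $\log_nD^{a(s)}\le a(s)/(1-s)\le s_0/(2-s_0)$.
- If $s\ge s_0$, then $\log_nD^{a(s)}\le t\,a(s_0)$, because $a$ decreases on $[s_0,1]$.

Both bounds equal $(t-1)/(t+1)$. Now use Lemma 3(ii) with $\eta/t$.

**Finding $\Lambda$.** Run the construction for $m=0,1,2,\dots$ with accuracy $\varepsilon/8\le1/16$. The first bound $\Lambda=n$ is valid. In each round, logarithmically many power iterations from a Gaussian vector give a number $\nu\in[\frac23\|\tilde C\|,\|\tilde C\|]$. Allow round $m$ a total failure probability of $\delta/(m+2)^2$.

If $\nu\le\Lambda/4$, then (5) gives $\|C\|\le3\Lambda/8+\Lambda/16<\Lambda/2$, so the next bound is valid. Otherwise we stop. In that case $\|C\|>\Lambda/8$, and the error is at most $\varepsilon\Lambda/8\le\varepsilon\|C\|$. There are at most $1+\log_2D_*$ rounds.

To keep the power iterations within the stated time, we run this search with $\varepsilon=\frac14$. We then build $\tilde C$ once more, with the final $\Lambda$ and accuracy $\varepsilon/8$, allowing failure probability $\delta/3$. The failure probabilities sum to less than $\delta$. ∎

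## C Proof of Lemma 3

Symbols introduced in this appendix are local to it. We call the points of $X$ queries and those of $Y$ keys. Fix a small $\eta>0$. Constant factors may depend on $\eta$, but the constants in exponents $O(\eta)$ are absolute.

### C.1 Reductions

Every term of $\mathcal E$ is at least $D^{s-1}$. So checking all pairs suffices if $s\ge1-\eta$ or if $D$ is bounded by a constant. Assume neither holds.

Divide $Y$ into blocks of size $\lceil D^{1-s}\rceil$, the last possibly smaller, and treat them separately. This replaces $|X|$ in the total cost by at most $|X|+\mathcal E$. We may thus assume $|Y|\le2D$.

Put $L=\log D$ and $h=s+\eta\in[\eta,1)$. Divide all points by $\sqrt L$, and let $\ell(x,y)=\|x-y\|^2/2$. The original kernel value is then $D^{-\ell(x,y)}$. Call a pair *wanted* if $\ell(x,y)\le s$. Define
$$\mathcal E_x=\sum_{y\in Y}\min\{1,D^{h-\min(\ell(x,y),1)}\},\qquad\text{so that }\sum_x\mathcal E_x\le D^\eta\mathcal E.$$

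We describe one *trial*, which finds each wanted pair with probability $\Omega(D^{-O(\eta)})$. Following Datar et al. (2004), it first places each point $z$ in the bucket
$$\big(\lfloor\eta\langle g_i,z\rangle+t_i\rfloor\big)_{i\le\lceil L\rceil},$$
where the $g_i$ are standard Gaussian vectors and the $t_i$ are uniform in $[0,1]$. Points at distance $d$ agree in one coordinate with probability between $1-\eta d$ and $1/(\eta d)$.

Let $R=e^6/\eta^2$. Discard any bucket whose keys are not all within distance $\sqrt R$ of its first key. The probability that any bucket is discarded is at most $4D^2\cdot D^{-3}$. So a wanted pair shares a retained bucket with probability at least $(1-\sqrt2\eta)^{\lceil L\rceil}-4/D\ge D^{-O(\eta)}$.

### C.2 Splitting keys into cells

Put $\tau=\eta^2/(8R)$, $I=\lceil R^2/\tau^2\rceil$ and $\zeta=R/I$. Then $\zeta\le\tau^2/R<\tau<\eta$. A constant $M$ will be chosen later.

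The procedure $\mathrm{Split}(T,o,i)$ takes a nonempty set of keys with $\|y-o\|^2\le i\zeta$, where $1\le i\le I$.

1. Draw $M$ independent uniform pivots from $T$. For each pivot $y_0$, remove the remaining keys with $\langle y-o,y_0-o\rangle\ge\tau$. Recurse on them with centre $o+(\tau/R)(y_0-o)$ and index $i-1$.
2. Remove the remaining keys with $\|y-o\|^2<(i-1)\zeta$. Recurse on them with centre $o$ and index $i-1$.
3. Output what is left as a *cell* with centre $o$ and index $i$.

Empty sets are ignored. The calls in step 1 are valid, because the new squared distances are at most $i\zeta-2\tau^2/R+\tau^2/R\le(i-1)\zeta$. Nothing is removed when $i=1$. Each key takes part in at most $I$ calls, so the time is $O(p|T|)$.

For a fixed query $x$, call a key *aligned* if the centre $o$ of its cell satisfies $\|x-o\|^2\le4R$ and $\langle x-o,y-o\rangle>\eta$.

**Lemma 7.** *Let $\Gamma=2M+2$. The sum of $\Gamma^{\mathrm{index}}$ over the cells output by $\mathrm{Split}(T,o,i)$ is at most $2\Gamma^i$. The expected number of aligned keys is at most $3RI|T|/(\eta\sqrt M)$.*

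*Proof.* There are at most $(M+1)^j$ cells of index $i-j$, which proves the first claim.

For the second, consider one call, with input $T'$ and centre translated to $0$. For $y\in T'$, let $d_y$ count the keys $y'\in T'$ with $\langle y,y'\rangle\ge\tau$. Let $P$ be the sum of $d_y$ over the cell output in step 3. A key survives step 1 with probability $(1-d_y/|T'|)^M$, so $\mathbb EP\le|T'|^2/M$.

The set $U$ of aligned keys in this cell satisfies
$$\eta^2|U|^2\le4R\Big\|\sum_{y\in U}y\Big\|^2\le4R(\tau|U|^2+RP)=\tfrac12\eta^2|U|^2+4R^2P.$$
Hence $\mathbb E|U|\le3R|T'|/(\eta\sqrt M)$. The input sizes of all calls sum to at most $I|T|$. ∎

### C.3 Filters

Fix parameters $0<\alpha\le\beta\le2$ and $\Delta\ge1$. Define
$$\phi(r)=\tfrac14\Big((\alpha+\beta)\sqrt{r/h}-(\beta-\alpha)\sqrt{h/r}\Big)^2,\qquad r_u(\ell)=\frac{\ell(u-h)}{u-\ell}\quad(h\le\ell<u).$$

Consider a cell with centre $o$ and index $i$. A query with $\|x-o\|^2>4R$ skips the cell. Any other query is assigned a shell $i'\in\{1,\dots,4I\}$ with $(i'-1)\zeta\le\|x-o\|^2\le i'\zeta$.

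For each shell, put $u_0=(i+i')\zeta$ and $u=\max(u_0,2h+2\eta)$. The number $u$ is at most $5R$ and takes at most $5I$ values. Define
$$\hat x=\frac{\big(\sqrt{u_0/(i'\zeta)}\,(x-o),\ \sqrt{u-u_0}\big)}{\sqrt u},\qquad \hat y=\frac{\big(2\sqrt{i'\zeta/u_0}\,(y-o),\ \sqrt{u-u_0}\big)}{\sqrt u}.$$
Both vectors have norm at most one, since $4ii'\zeta^2\le u_0^2$. Moreover,
$$\langle\hat x,\hat y\rangle=\frac{2\langle x-o,y-o\rangle+u-u_0}{u}\in\Big[1-\frac{2(\ell(x,y)+\zeta)}u,\ 1-\frac{2\ell(x,y)}u\Big].\tag{7}$$

Put $\rho=1-2h/u\in(0,1-2\eta/(5R)]$, and set
$$\theta_1=\frac{\beta+\rho\alpha}{\sqrt{1-\rho^2}},\qquad \theta_2=\frac{\alpha+\rho\beta}{\sqrt{1-\rho^2}},\qquad \Phi=\theta_1^2+\alpha^2=\theta_2^2+\beta^2.$$
A *filter* draws a standard Gaussian vector $g$. It gives each point $z$ the score $\langle g,\hat z\rangle+\sqrt{1-\|\hat z\|^2}\,g_z$, where $g_z$ is a fresh standard Gaussian. A query passes if its score is at least $\theta_1\sqrt{2\Delta}$, and a key passes if its score is at least $\theta_2\sqrt{2\Delta}$. Each cell and shell receives $\lceil e^{\Phi\Delta}\rceil$ independent filters.

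**Lemma 8.** *For one cell and shell, the following hold.*

1. *In expectation, a query passes at most $2e^{\alpha^2\Delta}$ filters and a key passes at most $2e^{\beta^2\Delta}$.*
2. *If $\langle\hat x,\hat y\rangle\le1-2\ell/u$ for some $\ell\in[h,u)$, the expected number of filters passed by both is at most $2e^{(\alpha^2-\phi(r_u(\ell)))\Delta}$.*
3. *A wanted pair passes a common filter with probability at least $c_0/\Delta$, where $c_0>0$ depends only on $\eta$.*

*Proof.* The two scores are standard Gaussians with correlation $\langle\hat x,\hat y\rangle$. Item 1 is the Gaussian tail bound.

For item 2, put $\rho'=1-2\ell/u\le\rho$. Combine the two scores with the coefficients $(\theta_1-\rho'\theta_2)/(1-\rho'^2)$ and $(\theta_2-\rho'\theta_1)/(1-\rho'^2)$, both of which are nonnegative. The combination has variance at most
$$\Psi=\theta_1^2+\frac{(\theta_2-\rho'\theta_1)^2}{1-\rho'^2},$$
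and it is at least $\Psi\sqrt{2\Delta}$ when both points pass. So both pass with probability at most $e^{-\Psi\Delta}$.

Let $\psi=\operatorname{artanh}\rho-\operatorname{artanh}\rho'$. Then $e^{2\psi}=r_u(\ell)/h$, and
$$\frac{\theta_2-\rho'\theta_1}{\sqrt{1-\rho'^2}}=\frac{\alpha(1-\rho\rho')+\beta(\rho-\rho')}{\sqrt{(1-\rho^2)(1-\rho'^2)}}=\alpha\cosh\psi+\beta\sinh\psi.$$
Thus $\Psi=\theta_1^2+\phi(r_u(\ell))$, which proves item 2.

By (7), a wanted pair has correlation at least $\rho$. Gaussian orthant probabilities increase with the correlation (Slepian's inequality), so assume it equals $\rho$. Take the square of side $\Delta^{-1/2}$ whose lower corner is the pair of thresholds. On this square the density is $\Omega(e^{-\Phi\Delta})$, with a constant depending only on $\eta$. Each filter therefore succeeds with probability $\Omega(e^{-\Phi\Delta}/\Delta)$, and item 3 follows by independence. ∎

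### C.4 Choosing the thresholds

The value of $u$ may change from one filtering round to the next. If it is large on average, the filters remove most keys. If it is small on average, they are selective at every distance.

**Lemma 9.** *For each $h\in(0,1)$ there are two choices of parameters:*

*(i) $\beta^2=\alpha^2+h$ and $\alpha^2\le a_0$, for an absolute constant $a_0<0.07$;*

*(ii) $\beta=\alpha$ and $\alpha^2\le a(h)$.*

*For either choice, every sequence $u_1,\dots,u_J\ge2h+2\eta$ satisfies at least one of*
$$\frac1J\sum_j\phi\big(r_{u_j}(u_j/2-\eta)\big)\ge1-h-4\eta,\tag{8}$$
$$\frac1J\sum_j\phi\big(r_{u_j}(\ell)\big)\ge\min(\ell,1)-h\quad\text{for all }h\le\ell<\min_ju_j.\tag{9}$$

*Proof.* It suffices to find $b\in(0,1)$ and $u_*>h$ such that $\mu=(1-b)/(u_*-h)\le1$ and
$$\phi(r)+h\ge\mu r+b\quad(r>0),\tag{10}$$
$$\frac{(1-b)\ell}{u_*-\ell}+b\ge\min(\ell,1)\quad(h\le\ell<u_*).\tag{11}$$
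To see this, let $\bar u$ be the mean of the $u_j$. If $\bar u\ge u_*$, then (8) follows from (10) and $r_u(u/2-\eta)\ge u-h-4\eta$. If $\bar u<u_*$, note that $r_u(\ell)$ is convex and nonincreasing in $u>\ell$. Its mean over the $u_j$ is then at least $r_{u_*}(\ell)$, and (10) and (11) give (9).

The choice $u_*=1+2\sqrt{b(1-b)}$ always satisfies (11), because then
$$(1-b)\ell-(\ell-b)(u_*-\ell)=\big(\ell-\sqrt{bu_*}\big)^2.$$

*Choice (i).* Take $b=16h/25$ and this $u_*$. Write $h=25z^2/(9+16z^2)$ with $z\in(0,1)$, and put $g=3+8z-3z^2\in[3,8]$. Substitution gives $\mu=3/g\le1$. With $\omega=48g/625$, set
$$\alpha^2=\frac{h(1-\omega)^2}{4\omega},\qquad \beta^2=\frac{h(1+\omega)^2}{4\omega}=\alpha^2+h.$$
The inequality of arithmetic and geometric means gives $\frac{49}{625}\cdot\frac r{4\omega}+\frac{\omega h^2}{4r}\ge\frac{7h}{50}$. Therefore
$$\phi(r)+h=\frac r{4\omega}+\frac{\omega h^2}{4r}+\frac h2\ge\frac{144r}{625\omega}+\frac{16h}{25}=\mu r+b.$$

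It remains to bound $\alpha^2$. Put $v=384z^2-144z^3$. Expanding the definitions gives
$$\frac{\alpha^2}{0.07}=\frac{(481z-v)^2}{9072+24192z+7056z^2+112zv}.$$
On $[0,1]$ we have $v\le481z$ and
$$v=301z-\tfrac{147}2+(12z-7)^2(\tfrac32-z)\ge301z-74.$$
So the numerator is at most $(180z+74)^2$, and the denominator is at least $9072+15904z+40768z^2$. The second bound exceeds the first by $4(899-2684z+2092z^2)$, which is positive because $2684^2<4\cdot899\cdot2092$. By continuity, the maximum of $\alpha^2$ over $z\in[0,1]$ is below $0.07$.

*Choice (ii).* Take $b=h$ and $\alpha^2=\beta^2=\mu h$, so that (10) is an equality. For $h\le\frac12$, use $u_*=1+2\sqrt{h(1-h)}$. Then
$$\alpha^2=\frac{h}{1+2\sqrt{h/(1-h)}}\le\frac h{1+4h}\le\frac16.$$
For $h>\frac12$, use $u_*=2$, which gives $\alpha^2=a(h)$. Here (11) is clear for $\ell\ge1$. For $\ell\le1$ it reduces to $(1-\ell)(2h-\ell)\ge0$. In both cases $\mu\le1$. ∎

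### C.5 The search tree

Choose $\Delta$ so large that $\max(\Delta/c_0,20I)\le e^{\eta\Delta}$. The numbers $\phi(r_u(u/2-\eta))$ are bounded by a constant $\phi_0$ that depends only on $\eta$. Choose $M$ so that $3RI/(\eta\sqrt M)\le e^{-\phi_0\Delta}$. Put $J=\lceil L/\Delta\rceil$.

Each retained bucket is the root of a tree, with its first key as centre and with index $I$. At a node of depth below $J$, run Split and draw the filters for every cell and shell. The keys of a cell that pass a filter, if there are any, form a child with the centre and index of that cell.

A query starts at the root of its bucket. In each cell that it does not skip, it follows all the filters of its shell that it passes. At depth $J$ it is compared with every key in the node. A node has a bounded number of cells and filters, so each visit by a key or query costs $O(p)$, apart from these final comparisons.

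**Success.** A query never skips the cell of a wanted partner, since $\sqrt R+\sqrt2\le2\sqrt R$. By Lemma 8, a wanted pair in a common root reaches a common leaf with probability at least $(c_0/\Delta)^J=\Omega(D^{-\eta})$.

**Visits.** A key lies in at most $(8Ie^{\beta^2\Delta})^j$ nodes of depth $j$ in expectation. For a query, give a node of index $i$ the weight $\Gamma^i$. By Lemmas 7 and 8, the expected total weight of the visited nodes grows by a factor of at most $A=4e^{\alpha^2\Delta}$ per level. So a query visits at most $\Gamma^IA^j$ nodes of depth $j$ in expectation.

**Comparisons.** Fix a query $x$, and let $N_0\le\mathcal E_x$ be the number of keys with $\ell(x,y)\le h$. Fix a sequence $u_1,\dots,u_J$. Let $f_j$ be the expected total number of keys in the nodes of depth $j$ that $x$ reaches through filters with parameters $u_1,\dots,u_j$. We claim that
$$f_J=O(JA^JD^{4\eta}\mathcal E_x).\tag{12}$$

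Suppose first that (8) holds, and write $\phi_j$ for its $j$th summand. Consider a key that is not aligned and has $\ell(x,y)>h$. By (7), it satisfies
$$\langle\hat x,\hat y\rangle\le2\eta/u=1-2(u/2-\eta)/u.$$
This follows from non-alignment when $u=u_0$, and from $\ell(x,y)>h$ when $u=2h+2\eta$. Apply item 2 of Lemma 8 to these keys and item 1 to the others. By Lemma 7 and the choice of $M$,
$$f_j\le2e^{\alpha^2\Delta}\big(2e^{-\phi_j\Delta}f_{j-1}+N_0\Gamma^IA^{j-1}\big).$$
Since $\phi_j\ge0$ and $J\Delta\ge L$, induction and (8) give
$$f_J\le A^J\big(|Y|D^{h-1+4\eta}+J\Gamma^IN_0\big).$$
As $|Y|D^{h-1}\le\mathcal E_x$, this proves (12).

Suppose instead that (9) holds. If $\ell(x,y)\ge u_j$, then (7) forces correlation $-1$ in round $j$, and the two points cannot both pass. Apply Lemma 8 to each remaining key at every level:
$$f_J\le A^J\Big(N_0+\sum_{y:\ h<\ell(x,y)<\min_ju_j}e^{-\Delta\sum_j\phi(r_{u_j}(\ell(x,y)))}\Big)\le A^J\mathcal E_x.$$
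This proves (12) in the second case.

**Total cost.** There are at most $(5I)^J$ sequences, and $(5IA)^J=O(D^{\alpha^2+\eta})$. Up to logarithms, the expected time of a trial is therefore
$$O\Big(pD^{O(\eta)}\big(D^{\alpha^2}(|X|+\mathcal E)+D^{\beta^2}|Y|\big)\Big).$$
Repeating the trial $O(D^{O(\eta)}\log(n/\delta))$ times finds all wanted pairs with failure probability at most $\delta^2/4$.

To bound the time with high probability, interleave $\lceil\log_2(2/\delta)\rceil$ independent copies of the whole procedure and stop when one finishes. By Markov's inequality, some copy finishes within twice its expected time with probability $1-\delta/2$. By a union bound, all copies are correct with probability $1-\delta/2$.

For choice (i), $D^{\beta^2}=D^{\alpha^2+\eta}/w$, and $a_0+O(\eta)\le0.07$ when $\eta$ is small enough. For choice (ii), $a(h)\le a(s)+O(\eta)$, and we rescale $\eta$. ∎

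## D Proofs of Corollary 2 and Proposition 4

*Proof of Corollary 2.* Let $P$ be the softmax matrix. Centring the keys does not change it. Rescale the queries and keys so that their inner products are the logits and their squared norms are at most $\Theta$. One extra coordinate for the queries and another for the keys make all squared norms equal to $\Theta$.

The Gaussian matrix of these points is $C_{ij}=e^{\langle x_i,y_j\rangle-\Theta}$. Thus $P=\operatorname{diag}(r)^{-1}C$, and Jensen's inequality gives $r_i\ge r_0:=ne^{-\Theta}$.

We first estimate the row sums. For $\Lambda=n,n/2,\dots$, maintain a set of active rows with $r_i\le\Lambda$. Run the row-sum estimator of Step 1 on these rows, with $\gamma$ multiplied by $O(\varepsilon^{-2})$. Bernstein's inequality gives $|Z_i-r_i|\le\varepsilon\Lambda/32$. Retire the rows with $Z_i>\Lambda/4$. They have relative error at most $\varepsilon/4$, and the other rows have $r_i\le\Lambda/2$.

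While any row is active, $D=n/\Lambda\le e^\Theta$. Columns are sampled with probability at most $Gw/\Lambda$, where $G=\tilde O(\varepsilon^{-2})$. Hence $\mathbb E|Y|\le GwD$ and $\mathbb E\,\mathcal E\le(G/\Lambda)\sum_{i\text{ active}}(r_i+\Lambda)\le2Gn$. The cost analysis after (6) therefore applies.

Put $\hat r_i=\max(Z_i,r_0)$ and $\hat P=\operatorname{diag}(\hat r)^{-1}C$. Then $\|\hat P-P\|\le\frac\varepsilon3\|P\|$. Since $\|P\|\ge1$, also $\|\hat P\|\ge\frac12$. Append the coordinate $\sqrt{2\log(\hat r_i/r_0)}$ to query $i$, and zero to each key. The resulting Gaussian matrix is $r_0\hat P$, for which $D_*\le2e^\Theta$. Apply Theorem 1 with accuracy $\varepsilon/3$ and divide by $r_0$. ∎

*Proof of Proposition 4.* Rubinstein (2018) proves the following under SETH. For every $\xi'>0$ there is a $c>1$ such that $c$-approximating the Euclidean distance between two $n$-point subsets of $\{0,1\}^{O(\log n)}$ requires time $\Omega(n^{2-\xi'})$.

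Let $d$ be the squared distance between the two sets. Sorting detects the case $d=0$, so assume $1\le d\le p$. Scale the points so that the kernel is $n^{-\sigma\|x-y\|^2}$. Then $n^{-\sigma d}\le\|C\|\le n^{1-\sigma d}$. Power iteration on $\tilde C$, with a median over independent repetitions, therefore estimates $\sigma d$ to within $2$.

Start with $\sigma=1/p$, and double $\sigma$ until the estimate exceeds $t/3$. For $t\ge15$, every call has $\sigma d\le2(t/3+2)\le t-1$, so $D_*\le n^t$. We obtain $d$ to relative error $O(1/t)$ in time $n^{2-\xi}\operatorname{polylog}n$. For large $t$, this contradicts Rubinstein's theorem with $\xi'=\xi/2$. ∎
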